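\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Convex invariants and sorting based embeddings}
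\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a group $G$ of order $M$ act orthogonally on $\bbR^d$. Continuous and Lipschitz continuous invariants are known to factor, with the same regularity, through every sorting based embedding that separates orbits. We ask whether convexity can be preserved too. Orbit separation turns out not to be enough. For every $G$, however, we construct a $1$-Lipschitz sorting based embedding such that every convex invariant is a convex function of the embedding, and such that Lipschitz constants grow by a factor of at most $4\sqrt{\min\{d,\ln(eM)\}}$. In the worst case, this order is optimal among all invariant maps into Hilbert spaces.

We also show that convex factorisation is stable whenever it is possible, and that it can be achieved with $68d$ windows, or with $d(d+1)$ coordinates, whatever the group.
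\end{abstract}

\section{Introduction}

In invariant machine learning, a function $f : V \to \bbR$ that is unaffected by the action of a group $G$ is often modelled as a composition $f = F \circ \gamma$. The invariant feature map $\gamma : V \to \bbR^D$ is fixed in advance and the outer function $F : \bbR^D \to \bbR$ is fitted to data. If $f$ is known to have some property, one would like to be allowed to impose the same property on $F$. Three basic candidates are:
\begin{enumerate}
    \item \emph{Continuity.}
    \item \emph{Lipschitz continuity}, with control of the constant.
    \item \emph{Convexity.}
\end{enumerate}

\noindent
For sorting based embeddings, items~1 and 2 were settled by Balan, Tsoukanis and Wellershoff \cite{BTW}. This paper is about item~3. We call $\gamma$ \emph{convexly universal} if, for every invariant convex function $f : V \to \bbR$, there is a convex function $F : \bbR^D \to \bbR$ with $f = F \circ \gamma$.

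Convex invariants include all invariant norms, distances to invariant convex sets, and optimal values of linear assignment problems. If $\gamma$ is convexly universal, then each of them is a supremum of affine functions of the same $D$ features, and $F$ may be sought within a convex model such as that of \cite{AXK}.

The classical result of this kind is the theorem of Davis \cite{Davis}, by which a unitarily invariant convex function of a Hermitian matrix is a convex function of its sorted eigenvalues. Lewis \cite{Lewis} extended it to actions with a suitable normal form. Among finite groups, the examples are the reflection groups: if $\gamma(v)$ is the representative of $v$ in a fixed Weyl chamber, one can simply take $F = f$. We have not found the question considered for other finite groups.

\subsection{Sorting based embeddings}

Throughout, $G$ is a group of order $M$ that acts orthogonally on $V = \bbR^d$, and $\norm{\cdot}$ is the Euclidean norm. Following \cite{BTW}, we associate to \emph{windows} $\Phi = (\phi_i)_{i=1}^N \in V^N$ the map
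\begin{equation*}
    \beta_\Phi : V \to \bbR^{M \times N}, \qquad \beta_\Phi(v) := \begin{pmatrix} \sort(\kappa_{\phi_1} v) & \dots & \sort(\kappa_{\phi_N} v) \end{pmatrix},
\end{equation*}
where $\kappa_\phi v := (\ip{v}{g\phi})_{g \in G}$ is the coorbit and $\sort$ arranges entries in decreasing order. A \emph{sorting based embedding} is a map $\gamma = \alpha \circ \beta_\Phi$ with $\alpha : \bbR^{M \times N} \to \bbR^D$ linear. It \emph{separates orbits} if $\gamma(v) = \gamma(w)$ implies $v \in Gw$. The top entry of a sorted coorbit,
\begin{equation*}
    h_v(\phi) := \max_{g \in G} \ip{gv}{\phi} = h_\phi(v),
\end{equation*}
is called a \emph{max filter}. The function $h_v$ is the support function of the orbit polytope $P_v := \conv(Gv)$.

These maps originate in \cite{BHS,DG} for point clouds and in \cite{CIMP} for max filters. The two constructions were unified in \cite{BT1,BT2}. It is known that $2d$ generic max filters separate orbits \cite{CIMP}. The main theorem of \cite{BTW} says that an orbit separating $\gamma$ is bi-Lipschitz on the orbit space, and items~1 and 2 are deduced from it. When $\gamma$ is normalised to have Lipschitz constant one, the loss in item~2 is the distortion of $\gamma$. For large banks of Gaussian max filters, Mixon and Qaddura \cite{MQ} bound this distortion by $O(M^{5/2}\sqrt{\ln(eM)})$. Bounds for point clouds are given in \cite{DWTLB}.

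The benefit of the linear map $\alpha$ was studied by Cahill, Iverson, Mixon and Willey \cite{CIMW}. They show that it allows nearly optimal distortion for planar rotations, sign retrieval and reflection groups. In particular, the Weyl chamber map above is a sorting based embedding.

\subsection{Results}

Convexly universal embeddings exist for all finite groups, and the loss in the Lipschitz constant is small.

\begin{theorem}[Main result]\label{thm:main}
    There is a convexly universal sorting based embedding $\gamma : V \to \bbR^D$ that is $1$-Lipschitz and has the following property. If $f : V \to \bbR$ is invariant, convex and $C_f$-Lipschitz, then $f = F \circ \gamma$ for a convex function $F$ with Lipschitz constant at most
    \begin{equation*}
        4 \sqrt{\min\{d, \ln(eM)\}} \cdot C_f.
    \end{equation*}
\end{theorem}

The embedding is a bank of max filters with Gaussian weights, from which $\alpha$ subtracts the mean. The order of the bound cannot be improved, even if $\gamma$ is arbitrary and $F$ is not required to be convex.

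\begin{theorem}\label{thm:sharp}
    For every even $d \geq 34$, there is a group $G \leq O(d)$ of order $2^{d/2}$ with the following property. For every invariant $1$-Lipschitz map $\gamma$ from $V$ into a Hilbert space, there is an invariant, convex, $1$-Lipschitz function $f$ such that any $F$ with $f = F \circ \gamma$ has Lipschitz constant at least $\sqrt{d}/32$.
\end{theorem}

Theorem~\ref{thm:main} rests on a criterion, which is a convex counterpart of the main theorem of \cite{BTW}: once more, a qualitative separation property implies its own stable version. We write $\delta(v,Q)$ for the Euclidean distance from a point $v$ to a set $Q$, and sums of sets are Minkowski sums.

\begin{theorem}\label{thm:criterion}
    For a sorting based embedding $\gamma$, the following are equivalent.
    \begin{enumerate}
        \item $\gamma$ is convexly universal.
        \item For all $p \in \bbN$ and $v,w_1,\dots,w_p \in V$,
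        \begin{equation*}
            \gamma(v) = \sum_{k=1}^p \gamma(w_k) \implies v \in \sum_{k=1}^p P_{w_k}.
        \end{equation*}
        \item There is $c > 0$ such that, for all $p \in \bbN$ and $v,w_1,\dots,w_p \in V$,
        \begin{equation}\label{eq:stable}
            c \cdot \delta\Big(v, \sum_{k=1}^p P_{w_k}\Big) \leq \norm[\Big]{\gamma(v) - \sum_{k=1}^p \gamma(w_k)}.
        \end{equation}
    \end{enumerate}
    If \eqref{eq:stable} holds and the convex invariant $f$ is $C_f$-Lipschitz, then $F$ can be chosen convex and $(C_f/c)$-Lipschitz.
\end{theorem}

By item~2 with $p = 1$, the equality $\gamma(v) = \gamma(w)$ forces $P_v = P_w$, and so $v \in Gw$. Thus convexly universal embeddings separate orbits.

The proof of Theorem~\ref{thm:main} uses a very large number of windows. If the value of $c$ is not prescribed, few windows are needed.

\begin{theorem}\label{thm:few}
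    Let $G$ be any finite group acting orthogonally on $V = \bbR^d$.
    \begin{enumerate}
        \item There is $\Phi \in V^{68d}$ such that $\beta_\Phi$ is convexly universal.
        \item There is a non-empty open set of $\Phi \in V^{d(d+1)}$ such that the max filter bank $v \mapsto (h_v(\phi_i))_i \in \bbR^{d(d+1)}$ is convexly universal.
    \end{enumerate}
\end{theorem}

Example~\ref{ex:sign} shows that $2d$ windows can be necessary, so item~1 is optimal up to the constant.

\begin{remark}
    We do not know whether the constant of Theorem~\ref{thm:main} can be attained with polynomially many windows, or whether there is always a convexly universal sorting based embedding with $D = O(d)$. With a second non-linear layer, $D = 2d+1$ is possible (Remark~\ref{rem:two}). We also point out that $F \circ \gamma$ need not be convex for an arbitrary convex $F$.
\end{remark}

\subsection{Examples}

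We look at the two settings used as examples in \cite{BTW}.

\begin{example}[Point clouds]
    Let $S_m$ permute the rows of $\bfX \in \bbR^{m \times n}$. For $\bfA \in \bbR^{n \times N}$, the column-wise sorted matrix $\sort(\bfX\bfA)$ is a sorting based embedding: take windows with one non-zero row and let $\alpha$ delete repeated entries. By Proposition~\ref{prop:clouds} below and Theorem~\ref{thm:criterion}, it is convexly universal for a suitable $\bfA$ with $N = 68mn$ columns. Although the group has order $m!$, this embedding is evaluated in $O(m^2 n(n + \log m))$ operations.
\end{example}

\begin{example}[Sign retrieval]\label{ex:sign}
    Let $G = \{\pm 1\}$ and $d \geq 3$. Then $\beta_\Phi(v)$ is a linear function of $(\abs{\ip{v}{\phi_i}})_{i=1}^N$. By \cite{BCE}, orbit separation requires $N \geq 2d-1$. For such $N$, it holds if any $d$ of the windows are linearly independent, and for $N = 2d-1$ this condition is also necessary.

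    Say that $N \geq 2$ windows are in \emph{convex position} if some $v$ satisfies $\ip{v}{\phi_i} > 0$ for all $i$ and no window is a non-negative combination of the others. We claim that $\alpha \circ \beta_\Phi$ is then not convexly universal for any $\alpha$.

    Set $\psi := \sum_i \phi_i$. Farkas' lemma gives $z_i$ with $\ip{z_i}{\phi_i} < 0 \leq \ip{z_i}{\phi_j}$ for $j \neq i$. On the segment from $v$ to $z_i$, take a point just beyond the hyperplane $\phi_i^\perp$. After rescaling it, we obtain $w_i$ with
    \begin{equation*}
        \ip{w_i}{\phi_i} = -\tfrac12 \ip{v}{\phi_i}, \qquad \ip{w_i}{\phi_j} > 0 \quad (j \neq i), \qquad \ip{w_i}{\psi} > 0.
    \end{equation*}
    Choose $t > 0$ so large that $w_0 := tv - \sum_{i=1}^N w_i$ has positive inner product with every window. Then
    \begin{equation*}
        \sum_{i=0}^N \abs{\ip{w_i}{\phi_j}} = (t+1)\ip{v}{\phi_j} \quad \text{for all } j, \qquad \sum_{i=0}^N \abs{\ip{w_i}{\psi}} = t \ip{v}{\psi}.
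    \end{equation*}
    The first identity gives $\gamma((t+1)v) = \sum_i \gamma(w_i)$ and the second gives $(t+1)v \notin \sum_i P_{w_i}$. The claim follows from Theorem~\ref{thm:criterion}.

    The windows $\phi_i = (1,i,\dots,i^{d-1})$ are in convex position, and so are their small perturbations: take for $z_i$ the coefficients of the polynomial $(x-i)^2 - 1/2$. Hence, for \emph{every} $N \geq 2d-1$, a non-empty open set of windows separates orbits without being convexly universal. In particular, no number of generic windows guarantees convex universality.

    Finally, Larman \cite{Larman} proved that any $2k+1$ points in general position in $\bbR^k$, $k \geq 2$, are mapped onto the vertices of a convex polytope by some projective transformation. With $k = d-1$, this says that $2d-1$ orbit separating windows can be put in convex position by changing signs, which does not affect $\beta_\Phi$. So convex universality requires $N \geq 2d$.
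\end{example}

\section{Convex functions factor through embeddings that separate sums}

In this section, we prove Theorem~\ref{thm:criterion}. The set $Q = \sum_k P_{w_k}$ is convex and invariant, with support function $h_Q = \sum_k h_{w_k}$. For any $x$, we have $\delta(x,Q) = \max_{\norm{\psi} \leq 1} (\ip{x}{\psi} - h_Q(\psi))$, and this number is the same for all $x \in Gv$. Therefore,
\begin{equation}\label{eq:dual}
    \delta(v,Q) = \max_{\norm{\psi} \leq 1} \big( h_v(\psi) - h_Q(\psi) \big).
\end{equation}

Fixing the permutations that sort the coorbits covers $V$ by finitely many polyhedral cones, on each of which $\gamma$ agrees with a linear map. We call them the \emph{pieces} of $\gamma$. Polyhedral arguments have been used to prove bi-Lipschitz bounds in \cite{SDDA}. Here the number of summands is unbounded, and we use the following case of Hoffman's error bound \cite{Hoffman}.

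\begin{theorem}[Hoffman]
    For every real matrix $\bfB$, there is $H > 0$ such that for every $z \geq 0$ there is $z' \geq 0$ with $\bfB z' = 0$ and $\norm{z - z'}_1 \leq H \norm{\bfB z}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
    \emph{$1 \Rightarrow 2$.} Let $\gamma(v) = \sum_k \gamma(w_k)$ and $\psi \in V$. Write the convex invariant $h_\psi$ as $F \circ \gamma$ with $F$ convex. Since $\gamma$ and $h_\psi$ are positively homogeneous,
    \begin{equation*}
        h_\psi(v) = F\Big( \frac1p \sum_{k=1}^p \gamma(p w_k) \Big) \leq \frac1p \sum_{k=1}^p h_\psi(p w_k) = \sum_{k=1}^p h_\psi(w_k).
    \end{equation*}
    Now apply \eqref{eq:dual}.

    \emph{$2 \Rightarrow 3$.} Every piece is generated by finitely many unit vectors. Let $u_1,\dots,u_r$ list the generators of all pieces. Write $v = \sum_{i \in J} s_i u_i$ with $s_i \geq 0$, where $J$ indexes the generators of a piece containing $v$. Likewise, write $w_k = \sum_i t_{ki} u_i$ with $t_{ki} \geq 0$, using only the generators of a piece containing $w_k$. With $t_i := \sum_k t_{ki}$, we have
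    \begin{equation*}
        y := \gamma(v) - \sum_k \gamma(w_k) = \sum_{i \in J} s_i \gamma(u_i) - \sum_{i=1}^r t_i \gamma(u_i).
    \end{equation*}
    Hoffman's bound yields $s', t' \geq 0$ with
    \begin{equation*}
        \sum_{i \in J} s_i' \gamma(u_i) = \sum_{i=1}^r t_i' \gamma(u_i), \qquad \norm{s-s'}_1 + \norm{t-t'}_1 \leq H \norm{y}.
    \end{equation*}
    There are finitely many sets $J$, so $H$ can be chosen to depend on $\gamma$ only. Put $\lambda_i := \min\{1, t_i'/t_i\}$, with $\lambda_i := 1$ if $t_i = 0$, and define
    \begin{equation*}
        v' := \sum_{i \in J} s_i' u_i, \qquad w_k' := \sum_i \lambda_i t_{ki} u_i, \qquad u_i' := \max\{t_i' - t_i, 0\} u_i.
    \end{equation*}
    The vectors $v'$ and $w_k'$ lie in the pieces chosen for $v$ and $w_k$. It follows that $\gamma(v') = \sum_k \gamma(w_k') + \sum_i \gamma(u_i')$, and item~2 gives $v' \in \sum_k P_{w_k'} + \sum_i P_{u_i'}$. Each point of $P_{w'}$ is within $\norm{w - w'}$ of $P_w$, so
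    \begin{align*}
        \delta\Big(v, \sum_k P_{w_k}\Big) &\leq \norm{v - v'} + \sum_k \norm{w_k - w_k'} + \sum_i \norm{u_i'} \\
        &\leq \norm{s-s'}_1 + \norm{t-t'}_1 \leq H \norm{y}.
    \end{align*}

    \emph{$3 \Rightarrow 1$.} We first factor the max filters. For $\psi \in V$ and $y \in \bbR^D$, let
    \begin{equation*}
        F_\psi(y) := \inf \Big\{ \sum_k h_\psi(w_k) + \frac{\norm{\psi}}{c} \norm[\Big]{y - \sum_k \gamma(w_k)} \Big\},
    \end{equation*}
    where the infimum is over all finite sequences $(w_k)$ in $V$. By \eqref{eq:stable} and \eqref{eq:dual}, we have $F_\psi(\gamma(v)) \geq h_\psi(v)$. The sequence consisting of $v$ alone gives equality. In particular, $F_\psi(0) = 0$. As an infimum of $(\norm{\psi}/c)$-Lipschitz functions that is finite at one point, $F_\psi$ is finite and $(\norm{\psi}/c)$-Lipschitz. It is subadditive and positively homogeneous, and hence convex.

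    Now let $f$ be a convex invariant. Its Legendre transform $f^*$ is invariant too, so
    \begin{equation*}
        f(v) = \sup_\psi \big( \ip{v}{\psi} - f^*(\psi) \big) = \sup_\psi \big( h_\psi(v) - f^*(\psi) \big).
    \end{equation*}
    Thus the convex function $F := \sup_\psi (F_\psi - f^*(\psi))$ satisfies $F \circ \gamma = f$. It is finite because
    \begin{equation*}
        F(y) \leq \sup_\psi \big( \norm{\psi}\norm{y}/c - f^*(\psi) \big) = \max_{\norm{x} \leq \norm{y}/c} f(x).
    \end{equation*}
    If $f$ is $C_f$-Lipschitz, then $f^*(\psi) = \infty$ for $\norm{\psi} > C_f$, and so $F$ is $(C_f/c)$-Lipschitz.
\end{proof}

\begin{remark}\label{rem:two}
    The proof applies to every invariant map that is linear on each of finitely many polyhedral cones covering $V$. Let $\gamma : V \to \bbR^{2d}$ be an orbit separating max filter bank. Choose a matrix $\bfB$ such that the image of each piece is defined by inequalities $\ip{b}{y} \geq 0$ with $b$ among the rows of $\bfB$. Then $\widetilde\gamma := (\gamma, \norm{\bfB\gamma}_1) : V \to \bbR^{2d+1}$ is convexly universal.

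    Indeed, let $\widetilde\gamma(v) = \sum_k \widetilde\gamma(w_k)$ and let $K$ be a piece containing $v$. Equality in the triangle inequality gives $\gamma(w_k) \in \gamma(K)$ for all $k$, so $g_k w_k \in K$ for some $g_k \in G$. Then $\gamma(\sum_k g_k w_k) = \gamma(v)$, and $v$ lies in the orbit of $\sum_k g_k w_k$.
\end{remark}

\section{Preliminaries for the proofs of \texorpdfstring{Theorems~\ref{thm:main} and \ref{thm:few}}{the existence theorems}}

\subsection{Gaussian measure of Voronoi cells}

Let $\rho$ be the standard Gaussian density on $V$, and set
\begin{equation*}
    q := \min\{d, \ln(eM)\} \geq 1, \qquad s := q^{-1/2}.
\end{equation*}
The Voronoi cell of $v$ is $C_v := \{x \in V : \ip{v}{x} = h_v(x)\}$; cf.~\cite{MQ}. The cells of the $M_v := \abs{Gv}$ points of an orbit are congruent convex cones that cover $V$ and have disjoint interiors. So each has Gaussian measure $1/M_v$. We write $\bbE_v$ for the expectation with respect to the probability density $M_v \rho$ on $C_v$.

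\begin{lemma}\label{lem:gauss}
    Let $v,u,\psi \in V$ with $\norm{\psi} \leq 1$, and let $m := \bbE_v \ip{u}{x}$. Then
    \begin{equation*}
        \bbE_v (\ip{u}{x} - m)^2 \leq \norm{u}^2, \qquad \int_{C_v} \frac{\rho(x)^2}{\rho(x + s\psi)} \, dx \leq \frac{e^2}{M_v}.
    \end{equation*}
\end{lemma}

\begin{proof}
    A standard Gaussian conditioned on a convex set of positive measure has covariance at most the identity, by the Brascamp--Lieb inequality \cite{BL}. This is the first bound.

    Since $\rho(x)/\rho(x+s\psi) \leq e^{1/2} e^{s\ip{x}{\psi}}$, the second bound follows once we show $\bbE_v e^{s\ip{x}{\psi}} \leq e^{3/2}$. If $q = \ln(eM)$, Jensen's inequality gives
    \begin{equation*}
        \bbE_v e^{s\ip{x}{\psi}} \leq \Big( M \int_V e^{qs\ip{x}{\psi}} \rho(x) \, dx \Big)^{1/q} \leq M^{1/q} e^{qs^2/2} \leq e^{3/2}.
    \end{equation*}
    If $q = d$, we use that conditioning on a cone does not change the law of $\norm{x}$. Gaussian concentration then gives $\bbE_v e^{s\norm{x}} \leq e^{s\sqrt{d} + s^2/2} \leq e^{3/2}$.
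\end{proof}

We will discretise the Gaussian measure on the finite sets
\begin{equation*}
    A_\eta := \{ a \in \eta\bbZ^d : \norm{a} \leq \eta^{-1/2} \}, \qquad 0 < \eta < d^{-1/2}.
\end{equation*}

\begin{lemma}\label{lem:riemann}
    Fix $B > 0$. As $\eta \to 0$,
    \begin{equation*}
        \eta^d \sum_{a \in A_\eta \cap S} \theta(a) - \int_S \theta(x) \, dx \to 0,
    \end{equation*}
    uniformly over all convex sets $S \subseteq V$ and all smooth functions $\theta$ with $\abs{\theta(x)} + \norm{\nabla\theta(x)} \leq B e^{-\norm{x}^2/4}$.
\end{lemma}

\begin{proof}
    Outside a large fixed ball, the sum and the integral are both uniformly small. Inside it, compare them on each cube $a + [0,\eta)^d$. The cubes contained in $S$ contribute a total error $O(\eta)$. The cubes that meet both $S$ and its complement have total volume $O(\eta)$, uniformly in $S$, because convex subsets of a fixed ball have bounded surface area.
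\end{proof}

\subsection{Sorting point clouds}

The proof of Theorem~\ref{thm:few} needs three further facts. The first is the equality case of the rearrangement inequality.

\begin{lemma}\label{lem:rearrange}
    Let $y_1,\dots,y_r \in \bbR^m$ and $\sigma_1,\dots,\sigma_r \in S_m$. If $\sum_k \sigma_k y_k = \sum_k \sort(y_k)$, then $\sigma_k y_k = \sort(y_k)$ for every $k$.
\end{lemma}

\begin{proof}
    Let $z := (m,m-1,\dots,1)$. Then $\ip{z}{\sigma_k y_k} \leq \ip{z}{\sort(y_k)}$, with equality only if $\sigma_k y_k$ is decreasing. By assumption, the sum of these inequalities is an equality.
\end{proof}

Let $\bfX \in \bbR^{m \times n}$ have rows $x_1,\dots,x_m$. We call $a \in \bbR^n$ \emph{$\epsilon$-good} for $\bfX$ if
\begin{equation*}
    \abs{\ip{x_j - x_k}{a}} \geq \epsilon \norm{x_j - x_k} \qquad \text{for all } j,k.
\end{equation*}
In this case, every permutation that sorts $\bfX a$ also sorts $\bfX b$ whenever $\norm{b - a} \leq \epsilon$. The next lemma is a dimension count in the style of \cite{BCE,DG}. Related counts of directions without ties appear in \cite{DLS,Wang}. We need a margin $\epsilon$ that does not depend on $\bfX$.

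\begin{lemma}\label{lem:good}
    Let $\calL \subseteq \bbR^{m \times n}$ be a subspace of dimension at most $d$ and let $L \geq d$. For generic $a_1,\dots,a_L \in \bbR^n$, there is $\epsilon > 0$ such that, for every $\bfX \in \calL$, all but at most $d-1$ of the $a_i$ are $\epsilon$-good for $\bfX$.
\end{lemma}

\begin{proof}
    We use standard properties of semialgebraic dimension \cite{BCR}. Map $\bfX \in \calL$ to the tuple $z$ with entries $z_{jk} := (x_j - x_k)/\norm{x_j - x_k}$, where $0/0 := 0$. This map is semialgebraic and constant on open rays. So the closure $Z$ of its image is a compact semialgebraic set of dimension at most $d-1$. Every entry of a point of $Z$ is zero or a unit vector. Hence
    \begin{equation*}
        \mu(z,a) := \min\big( \{1\} \cup \{ \abs{\ip{z_{jk}}{a}} : z_{jk} \neq 0 \} \big)
    \end{equation*}
    is continuous on $Z \times \bbR^n$.

    For fixed $z$, the zero set of $\mu(z,\cdot)$ is a finite union of hyperplanes. The set of all $(z,a_1,\dots,a_d)$ with $z \in Z$ and $\mu(z,a_i) = 0$ for every $i$ therefore has dimension at most $d - 1 + d(n-1) < dn$. The same is true of its projection to $(\bbR^n)^d$. Thus, for generic $a_1,\dots,a_L$, the $d$-th smallest of the numbers $\mu(z,a_i)$ is positive for every $z \in Z$. Let $\epsilon$ be its minimum over $Z$.
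\end{proof}

\begin{lemma}\label{lem:graph}
    There is a directed graph on $4d$ vertices, with $15$ arcs leaving each vertex and with loops and repetitions allowed, that has the following property. After the removal of any set of at most $d-1$ vertices, some remaining vertex can reach at least $d$ remaining vertices, itself included.
\end{lemma}

\begin{proof}
    Choose the heads of all arcs independently and uniformly. There are at most $2^{6d}$ pairs of disjoint vertex sets $S,T$ of size $d$. For each pair, the probability that no arc leads from $S$ to $T$ is $(3/4)^{15d}$. Since $64 \cdot (3/4)^{15} < 1$, some graph has an arc from $S$ to $T$ for every pair.

    Suppose that, after the removal, every vertex reaches at most $d-1$ vertices. Uniting these reachable sets one at a time, we find a set $S$ with $d \leq \abs{S} \leq 2d-2$ from which no arc leads to another remaining vertex. There are at least $4d - (d-1) - (2d-2) > d$ other remaining vertices, which is a contradiction.
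\end{proof}

\section{The proofs of \texorpdfstring{Theorems~\ref{thm:main} and \ref{thm:sharp}}{the main theorem and its sharpness}}

The function $h_v$ is linear on $C_v$, while $h_Q$ is sublinear. So, for $x,\psi \in C_v$, the difference $h_v - h_Q$ increases by at least $s(h_v - h_Q)(\psi)$ between $x$ and $x + s\psi$. By Lemma~\ref{lem:gauss}, this shift changes the Gaussian measure on $C_v$ only moderately. A large value of $(h_v - h_Q)(\psi)$ therefore forces $h_v - h_Q$ to have large variance. We carry out this argument on $A_\eta$, in such a way that discretisation causes only a multiplicative error.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    We may assume that $G$ acts faithfully. Take the points of $A_\eta$ as windows and set $\omega_a := \eta^d \rho(a)$. Let $\gamma(v)$ be the orthogonal projection of $(\sqrt{\omega_a}\, h_v(a))_{a \in A_\eta}$ onto the orthogonal complement of $(\sqrt{\omega_a})_{a \in A_\eta}$. This is a sorting based embedding. For $Q = \sum_k P_{w_k}$, it satisfies
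    \begin{equation}\label{eq:variance}
        \norm[\Big]{\gamma(v) - \sum_k \gamma(w_k)}^2 = \min_{m \in \bbR} \sum_{a \in A_\eta} \omega_a \big( h_v(a) - h_Q(a) - m \big)^2.
    \end{equation}
    Below, $o(1)$ denotes a quantity that tends to zero as $\eta \to 0$, at a rate that depends only on $d$ and $M$.

    \medskip\noindent\emph{Claim 1.} The Lipschitz constant of $\gamma$ is at most $1 + o(1)$.

    \medskip\noindent\emph{Proof of Claim 1.} The space $V$ is covered by finitely many full-dimensional polyhedral cones, on each of which $h_v(a) = \ip{g_a v}{a}$ for fixed elements $g_a \in G$. It suffices to bound the norm of the linear map $\Gamma$ with which $\gamma$ agrees on one such cone. Pick $v$ in the cone with trivial stabiliser, so that $M_v = M$, and note that $a \in g_a C_v$ for all $a \in A_\eta$. For a unit vector $u$, set $m := \bbE_v \ip{u}{x}$. Then $\abs{m} \leq \sqrt{d}$, and Lemmas~\ref{lem:riemann} and \ref{lem:gauss} give
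    \begin{align*}
        \norm{\Gamma u}^2 &\leq \sum_{a \in A_\eta} \omega_a (\ip{g_a u}{a} - m)^2 \leq \sum_{g \in G} \; \sum_{a \in A_\eta \cap gC_v} \omega_a (\ip{gu}{a} - m)^2 \\
        &= M \int_{C_v} (\ip{u}{x} - m)^2 \rho(x) \, dx + o(1) \leq 1 + o(1).
    \end{align*}

    \medskip\noindent\emph{Claim 2.} Let $v,w_1,\dots,w_p \in V$, $Q := \sum_k P_{w_k}$ and $E := \norm{\gamma(v) - \sum_k \gamma(w_k)}$. Then $s \cdot \delta(v,Q) \leq (1 + e + o(1)) E$.

    \medskip\noindent\emph{Proof of Claim 2.} Let $R := h_v - h_Q - m$, where $m$ attains the minimum in \eqref{eq:variance}. The $M_v$ Voronoi cells of the orbit have disjoint interiors. After replacing $v$ by a suitable point of its orbit, we thus have
    \begin{equation}\label{eq:cell}
        \sum_{a \in A_\eta \cap \interior C_v} \omega_a R(a)^2 \leq \frac{E^2}{M_v}.
    \end{equation}
    By \eqref{eq:dual} and the invariance of $h_v - h_Q$, there is $\psi \in C_v$ with $\norm{\psi} \leq 1$ and $\delta(v,Q) = h_v(\psi) - h_Q(\psi)$.

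    Write $-s\psi = \sum_z \lambda_z z$ as a convex combination of points $z \in \eta\bbZ^d$ with $\norm{z + s\psi} \leq \eta\sqrt{d}$. Let $S$ be the set of all $x$ such that $\norm{x} \leq \eta^{-1/2} - 2$ and the closed ball of radius $\eta\sqrt{d}$ about $x$ lies in $\interior C_v$. This set is convex. Since $C_v$ has fewer than $M$ facets, $S$ has Gaussian measure $1/M_v - o(1)$. Let
    \begin{equation*}
        A' := \eta\bbZ^d \cap (S + s\psi).
    \end{equation*}
    For $a \in A'$, the point $a$ and all the points $a + z$ belong to $A_\eta \cap \interior C_v$, and
    \begin{equation*}
        a = \sum_z \lambda_z (a + z) + s\psi.
    \end{equation*}
    Hence $h_Q(a) \leq \sum_z \lambda_z h_Q(a+z) + s h_Q(\psi)$. The same relation holds for $h_v$ with equality. Subtracting, we obtain
    \begin{equation}\label{eq:shift}
        s \cdot \delta(v,Q) \leq R(a) - \sum_z \lambda_z R(a+z), \qquad a \in A'.
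    \end{equation}

    We sum these inequalities with the weights $\pi_a := \eta^d \rho(a - s\psi)$. By Lemmas~\ref{lem:riemann} and \ref{lem:gauss},
    \begin{equation*}
        \sum_{a \in A'} \pi_a = \frac{1 + o(1)}{M_v}, \qquad \sum_{a \in A'} \frac{\pi_a^2}{\omega_a} \leq \frac{e^2 + o(1)}{M_v}.
    \end{equation*}
    So the Cauchy--Schwarz inequality and \eqref{eq:cell} give
    \begin{equation*}
        \sum_{a \in A'} \pi_a \abs{R(a)} \leq (e + o(1)) \frac{E}{M_v}.
    \end{equation*}
    The points $a - s\psi$ and $a + z$ have norm at most $\eta^{-1/2}$ and are at most $\eta\sqrt{d}$ apart. Thus $\pi_a \leq e^{\sqrt{\eta d}} \omega_{a+z}$. Using \eqref{eq:cell} again, we find for each $z$ that
    \begin{equation*}
        \sum_{a \in A'} \pi_a \abs{R(a+z)} \leq \Big( \sum_{a \in A'} \pi_a \Big)^{1/2} \Big( \sum_{a \in A'} \pi_a R(a+z)^2 \Big)^{1/2} \leq (1 + o(1)) \frac{E}{M_v}.
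    \end{equation*}
    Inserting these bounds in the weighted sum of \eqref{eq:shift} proves Claim~2.

    \medskip
    Since $1 + e < 4$, we may fix a small $\eta$ and rescale $\gamma$ so that it is $1$-Lipschitz and satisfies \eqref{eq:stable} with $c = s/4$. Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

The lower bound uses the quotients of the cube by linear codes, and the Fourier argument, of Khot and Naor \cite{KN}. We only need to add that typical pairs of orbits are far apart as measured by a convex function.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
    Identify subsets of $\{1,\dots,d\}$ with vectors in $\mathbb{F}_2^d$. At most $2^{0.47d}$ subsets have size at most $d/10$. A random subspace of dimension $d/2$ contains a given non-zero vector with probability at most $2^{-d/2}$. So there is a subspace $\mathcal{C}$ of dimension $d/2$ whose non-empty members all have size greater than $d/10$. Let
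    \begin{equation*}
        G := \Big\{ g \in \{\pm 1\}^d : \prod_{i \in S} g_i = 1 \text{ for all } S \in \mathcal{C} \Big\}
    \end{equation*}
    act on $V$ by sign changes. It has order $2^{d/2}$.

    Restrict $\gamma$ to $\{\pm 1\}^d$. By invariance, its Walsh coefficients $\widehat\gamma(S)$ vanish for $S \notin \mathcal{C}$. Let $v,w \in \{\pm 1\}^d$ be independent and uniform, and let $v^{(i)}$ be $v$ with its $i$-th sign changed. Then
    \begin{align*}
        \bbE \norm{\gamma(v) - \gamma(w)}^2 &= 2 \sum_{S \neq \emptyset} \norm{\widehat\gamma(S)}^2 \leq \frac{20}{d} \sum_S \abs{S} \norm{\widehat\gamma(S)}^2 \\
        &= \frac{5}{d} \sum_{i=1}^d \bbE \norm{\gamma(v) - \gamma(v^{(i)})}^2 \leq 20.
    \end{align*}
    The probability that $w$ differs from some point of $Gv$ in at most $d/10$ places is at most $2^{d/2 + 0.47d - d} < 1/2$. By Markov's inequality, some pair $v,w$ therefore satisfies both $\norm{\gamma(v) - \gamma(w)}^2 \leq 40$ and $h_v(w) \leq 4d/5$.

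    The function $f := h_v/\sqrt{d}$ is invariant, convex and $1$-Lipschitz, and $f(v) - f(w) \geq \sqrt{d}/5$. So any $F$ with $f = F \circ \gamma$ has Lipschitz constant at least $\sqrt{d}/(5\sqrt{40}) > \sqrt{d}/32$.
\end{proof}

\section{The proof of \texorpdfstring{Theorem~\ref{thm:few}}{the theorem on few windows}}

We deduce item~1 from a statement about point clouds. Its proof passes an alignment from one window to the next along the arcs of a graph. This idea is borrowed from phase retrieval by polarisation \cite{ABFM}, where relative phases are passed along an expander. Mixtures of directions are also used to align sorted lists in \cite{Wang}.

\begin{proposition}\label{prop:clouds}
    Let $n \leq d$ and let $\calL \subseteq \bbR^{m \times n}$ be a subspace of dimension at most $d$. There is $\bfA \in \bbR^{n \times 68d}$ with the following property. If $\bfX \in \calL$ and $\bfY_1,\dots,\bfY_p \in \bbR^{m \times n}$ satisfy
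    \begin{equation}\label{eq:sums}
        \sort(\bfX\bfA) = \sum_{k=1}^p \sort(\bfY_k\bfA),
    \end{equation}
    then $\bfX = \sum_k \sigma_k \bfY_k$ for some row permutations $\sigma_k \in S_m$.
\end{proposition}

\begin{proof}
    Choose $a_1,\dots,a_{4d}$ and $\epsilon$ as in Lemma~\ref{lem:good}, such that any $n$ of the $a_i$ span $\bbR^n$. Identify their indices with the vertices of the graph of Lemma~\ref{lem:graph}. If $j_1,\dots,j_{15}$ are the heads of the arcs leaving $i$, define
    \begin{equation*}
        b_{i\ell} := a_i + \tau a_{j_\ell} \quad (1 \leq \ell \leq 15), \qquad b_{i0} := a_i - \tau \sum_{\ell=1}^{15} a_{j_\ell}.
    \end{equation*}
    Here $\tau > 0$ is so small that $\norm{b_{i\ell} - a_i} \leq \epsilon$ for all $i$ and $\ell$. Note that $\sum_{\ell=0}^{15} b_{i\ell} = 16 a_i$. The columns of $\bfA$ are the $17 \cdot 4d$ vectors $a_i$ and $b_{i\ell}$.

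    Assume \eqref{eq:sums}, and call a vertex $i$ good if $a_i$ is $\epsilon$-good for $\bfX$. By the two lemmas, some good vertex $i_0$ reaches at least $d$ vertices along paths of good vertices. The column of \eqref{eq:sums} that belongs to $a_{i_0}$ provides permutations $\sigma_k$ with $\bfX a_{i_0} = \sum_k \sigma_k \bfY_k a_{i_0}$. Fix them and set $\bfU := \bfX - \sum_k \sigma_k \bfY_k$, so that $\bfU a_{i_0} = 0$.

    \medskip\noindent\emph{Claim.} If $i$ is good and $\bfU a_i = 0$, then $\bfU a_j = 0$ for every arc from $i$ to $j$.

    \medskip\noindent\emph{Proof of the claim.} Let $\sigma$ sort $\bfX a_i$. Since $i$ is good, $\sigma$ also sorts every $\bfX b_{i\ell}$. From $\sum_\ell \bfU b_{i\ell} = 16 \bfU a_i = 0$ and \eqref{eq:sums}, we get
    \begin{equation*}
        \sum_{k,\ell} \sigma\sigma_k \bfY_k b_{i\ell} = \sum_\ell \sigma \bfX b_{i\ell} = \sum_\ell \sort(\bfX b_{i\ell}) = \sum_{k,\ell} \sort(\bfY_k b_{i\ell}).
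    \end{equation*}
    By Lemma~\ref{lem:rearrange}, $\sigma\sigma_k$ sorts $\bfY_k b_{i\ell}$ for all $k$ and $\ell$. Consequently,
    \begin{equation*}
        \sigma \bfU b_{i\ell} = \sort(\bfX b_{i\ell}) - \sum_k \sort(\bfY_k b_{i\ell}) = 0.
    \end{equation*}
    The claim follows because $\tau a_{j_\ell} = b_{i\ell} - a_i$.

    \medskip
    By the claim, $\bfU$ annihilates at least $d \geq n$ of the vectors $a_i$. These span $\bbR^n$, so $\bfU = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
    Let $\bfX_v \in \bbR^{M \times d}$ have the rows $gv$, $g \in G$, and let $\calL := \{\bfX_v : v \in V\}$. This is a subspace of dimension $d$, and $\sort(\bfX_v \phi) = \sort(\kappa_\phi v)$.

    For item~1, take as windows the columns of the matrix from Proposition~\ref{prop:clouds}. If $\beta_\Phi(v) = \sum_k \beta_\Phi(w_k)$, then $\bfX_v = \sum_k \sigma_k \bfX_{w_k}$. The row indexed by the identity reads $v = \sum_k g_k w_k$ for some $g_k \in G$. So Theorem~\ref{thm:criterion} applies.

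    For item~2, take $a_1,\dots,a_d$ and $\epsilon$ from Lemma~\ref{lem:good} with $L = d$. For each $i$, choose a basis $\phi_{i1},\dots,\phi_{id}$ of $V$ in the open ball of radius $\epsilon$ about $a_i$. Let $\phi_{i0}$ be a combination of this basis with strictly positive coefficients. These conditions define a non-empty open subset of $V^{d(d+1)}$.

    Suppose that $h_v(\phi_{ij}) = \sum_k h_{w_k}(\phi_{ij})$ for all $i$ and $j$. Some $a_i$ is $\epsilon$-good for $\bfX_v$. Replacing $v$ by a point of its orbit, we may assume $a_i \in C_v$, and then $\phi_{i0},\dots,\phi_{id} \in C_v$. Likewise, we may assume $\phi_{i0} \in C_{w_k}$ for all $k$. The vector $u := v - \sum_k w_k$ then satisfies
    \begin{equation*}
        \ip{u}{\phi_{ij}} \geq h_v(\phi_{ij}) - \sum_k h_{w_k}(\phi_{ij}) = 0, \qquad 0 \leq j \leq d,
    \end{equation*}
    with equality for $j = 0$. Since $\phi_{i0}$ is a strictly positive combination of $\phi_{i1},\dots,\phi_{id}$, equality holds for all $j$. Hence $u = 0$, and Theorem~\ref{thm:criterion} applies again.
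\end{proof}

\end{document}
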